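# Exact Noise Threshold and Optimal Angular Error for CANDECOMP/PARAFAC in Narrow Swamps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Phan, Tichavský and Cichocki tested their damped Gauss-Newton algorithm on noisy swamps and compared its angular error with the Cramér-Rao induced bound (CRIB). In this paper, we determine how far this accuracy can be improved. We consider $I\times\cdots\times I$ tensors of fixed order $N\ge3$ and rank $R$, with the same full-rank geometry in every mode and white Gaussian noise of variance $\sigma^2$. The dimension $I$ grows, the width $\nu$ of the swamp tends to zero, and the small squared singular values $\lambda_2\ge\dots\ge\lambda_R$ of the unfolding are of order $\sigma^2I$. We prove a lower bound for all estimators, in which a principal direction of the swamp is lost entirely when $\lambda_j\le\sigma^2I$. If $\nu^2I\to\infty$ and a Kruskal condition holds, the bound is attained, including its constant. For $\lambda_R>\sigma^2I$ the Kruskal condition is automatic, and the attained error equals the CRIB. Least squares does not reach this threshold. For $\sigma^2I<\lambda_R<2\sigma^2I$, a globally optimal fit has a term of the wrong sign or a component far outside the swamp.

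## 1. Introduction

The CANDECOMP/PARAFAC (CP) decomposition is difficult when its components are nearly collinear in all modes, a situation called a swamp. Phan, Tichavský and Cichocki [12] developed a fast damped Gauss-Newton algorithm, fLM, for such data. In their simulations its median squared angular error follows the CRIB up to a certain noise level, beyond which some components are lost. They explained this loss heuristically through the eigenvalues $\lambda_j$ of the Gram matrix of the noiseless unfolding, and regarded recovery as infeasible when these lie well below $\sigma^2I^{N-1}$ [12, Appendix F].

Neither yardstick says what a better algorithm could achieve. The CRIB concerns the mean error of unbiased estimators, and the eigenvalue criterion is not a theorem. We answer the question for narrow, high-dimensional swamps with the same geometry in all modes.

1. **A lower bound.** The CRIB is asymptotically a sum with one term for each principal direction of the swamp. Cap each term at the error made by ignoring that direction. No estimator beats the capped sum (Theorem 4.1). The cap becomes active exactly at $\lambda_j=\sigma^2I$, a factor $I^{N-2}$ below the level suggested in [12].
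2. **A matching estimator.** The capped sum is attained if $\nu^2I\to\infty$ and a Kruskal condition holds (Theorem 4.2). The estimator runs in polynomial time if, in addition, $\sigma^2I^{N/2}\to0$.
3. **A barrier for least squares.** When $\lambda_R/(\sigma^2I)$ tends to a limit between 1 and 2, no fit that stays in the swamp with correct signs minimizes the least-squares cost (Theorem 5.1). Thus the last 3 dB cannot be gained by minimizing the cost function of [12] more accurately.

The paper is organized as follows. Section 2 introduces the notation and the model, and Section 3 reviews earlier bounds. The optimal error is derived in Section 4, and least squares is treated in Section 5. Section 6 applies the results to the benchmark of [12], and Section 7 concludes. Auxiliary proofs are given in the appendices.

## 2. Tensor notation and the swamp model

Tensors are denoted by calligraphic letters, the outer product by $\circ$, the mode-$n$ unfolding by $T_{(n)}$, and the identity matrix by $\mathbf I$. Angles are angles between lines. For random quantities, $O(\cdot)$, $o(\cdot)$ and limits are meant in probability. For matrices they refer to the operator norm. The order $N\ge3$ and the rank $R\ge2$ are fixed, and
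$$k=R-1,\qquad d=I-1,\qquad D=Nd .$$

**Definition 2.1 (Swamp).** We observe $\mathcal Y=\mathcal T+\sigma\mathcal Z$, where $\mathcal Z$ has independent standard normal entries and
$$\mathcal T=\sum_{r=1}^R w_r\,a_r^{(1)}\circ\cdots\circ a_r^{(N)},\qquad a_r^{(n)}=c^{(n)}+\nu\,U^{(n)}x_r .$$
Each *frame* $[c^{(n)},U^{(n)}]\in\mathbb R^{I\times R}$ has orthonormal columns. The *geometry* consists of weights $w_r>0$ and points $x_r=(x_{jr})_j\in\mathbb R^k$ with
$$\sum_r w_rx_r=0,\qquad \sum_r w_rx_rx_r^T=\operatorname{diag}(\kappa_1,\dots,\kappa_k),\qquad \kappa_1\ge\dots\ge\kappa_k>0. \tag{2.1}$$

Thus $c^{(n)}$ is the centre of the swamp, and the columns $u_j^{(n)}$ of $U^{(n)}$ are its principal directions. We put $w=\sum_r w_r$. *Random frames* are independent and uniformly distributed. Section 6 brings the benchmark of [12] to this form.

**Definition 2.2 (Critical regime).** Let $I\to\infty$ and $\nu\to0$. The geometry converges to a limit, denoted by the same letters, with all $w_r>0$ and $\kappa_k>0$. The noise level is such that
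$$\beta_j=\lim\frac{(N-1)\nu^4\kappa_j^2}{\sigma^2I}\in(0,\infty),\qquad j=1,\dots,k.$$

In this regime $\sigma\sqrt I\asymp\nu^2$. Let $\lambda_1\ge\dots\ge\lambda_R$ be the nonzero eigenvalues of $T_{(n)}T_{(n)}^T$. Proposition 4.6 shows that $\beta_j=\lim\lambda_{j+1}/(\sigma^2I)$. We write
$$\theta_j=\sqrt{\beta_j},\qquad \zeta_j=\theta_j+\theta_j^{-1},\qquad q_j=\max\{0,1-\beta_j^{-1}\},\qquad p=\#\{j:\beta_j>1\},$$
and $\Theta=\operatorname{diag}(\theta_j)$, $Q=\operatorname{diag}(q_j)$.

**Notation 2.3 (Stacking).** The orthogonal complement of each $c^{(n)}$ is identified with $\mathbb R^d$. A vector $s\in\mathbb R^D$ has blocks $s^{(n)}\in\mathbb R^d$. The operator $\operatorname{off}(\cdot)$ sets the $N$ diagonal blocks of a $D\times D$ matrix to zero. The unit vector $z_j\in\mathbb R^D$ has blocks $u_j^{(n)}/\sqrt N$.

**Notation 2.4 (Parts of a tensor).** For $S\subseteq\{1,\dots,N\}$, the part $\mathcal X_S$ is obtained by contracting $\mathcal X$ with $c^{(n)}$ for $n\notin S$ and restricting it to the complement of $c^{(n)}$ for $n\in S$. Its *degree* is $|S|$, and $\|\mathcal X\|_F^2=\sum_S\|\mathcal X_S\|_F^2$. With $\sigma_0=\sigma\sqrt{(N-1)d}$, let $M(\mathcal X)$ be the symmetric $D\times D$ matrix with zero diagonal blocks and blocks $\mathcal X_{\{n,m\}}/\sigma_0$ for $n<m$.

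By (2.1), the part of $\mathcal T$ of degree 0 is $w$, and its parts of degree 1 vanish. Its parts of degree at least 3 have norm $O(\nu^3)$. In degree 2,
$$M:=M(\mathcal Y)=P+W+o(1),\qquad P=\sum_{j=1}^kP_j,\qquad P_j=\frac{N\theta_j}{N-1}\operatorname{off}(z_jz_j^T). \tag{2.2}$$
The remainder has bounded rank. The matrix $W=M(\sigma\mathcal Z)$ has independent $N(0,1/((N-1)d))$ entries in its upper blocks.

The spectral norm of a standard Gaussian tensor of fixed order is $O(\sqrt I)$ [16]. Hence
$$\text{every }\mathcal Y_S\text{ with }S\neq\emptyset\text{ has spectral norm }O(\nu^2). \tag{2.3}$$
Finally, for a unit vector $c$ and bounded $x,x'\perp c$,
$$\angle(c+\nu x,\;c+\nu x')=\nu\,(\|x-x'\|+o(1)). \tag{2.4}$$

## 3. Accuracy bounds for CP decomposition

The CRIB [12, 15] is the Cramér-Rao bound for the component of $a_r^{(n)}$ orthogonal to its true value, divided by $\|a_r^{(n)}\|^2$. It is local and proportional to $\sigma^2$, so it exhibits no threshold.

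Zhang and Xia [17] showed for third-order tensors that $\lambda_R\asymp\sigma^2I$ is the statistical threshold for estimating the singular subspaces. The order of our threshold is therefore known for subspaces. Their result leaves the constant unspecified and does not concern individual CP components. Lebeau, Chatelain and Couillet [10] found the sharp threshold $\lambda_j=\sigma^2I^{N/2}$ for the singular vectors of the unfoldings, which are the initialization used in [12]. The error bounds of Han and Zhang [5] for CP components require incoherence.

Sharp results exist for other models. Chen, Mourrat and Xia [3] give a variational formula for the limiting mutual information of finite-rank tensors with a fixed prior. Qi and Decurninge [13] study critical points of the likelihood for correlated spikes. In rank one, Jagannath, Lopatto and Miolane [6] proved that maximum likelihood reaches the optimal threshold. Theorem 5.1 shows that this fails in a swamp, already in rank two. Kadmon and Ganguli [7] had observed numerically, in a different model, that alternating least squares is inferior to Bayesian message passing.

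We borrow several ideas. The function $\min\{1,1/\beta\}$ is familiar from the spiked Wigner matrix [2, 11]. Finding a subspace from second moments and then resolving a cluster inside it is the strategy of [4] for Gaussian mixtures. Our first algorithmic step, unfolding followed by a power step, is from [14]. The Gaussian envelope in Appendix B is used for simulation in [8].

## 4. Optimal angular error in a swamp

Define
$$\boxed{\;\rho_r=\sum_{j=1}^{R-1}x_{jr}^2\,\min\Big\{1,\frac1{\beta_j}\Big\}=x_r^T(\mathbf I-Q)\,x_r\;} \tag{4.1}$$

**Theorem 4.1 (Lower bound).** Consider the critical regime with random frames. Let $\hat a\ne0$ be any function of $\mathcal Y$. It may be randomized and may depend on $\nu$, $\sigma$, the geometry and the centres $c^{(n)}$. Then, for all $n$, $r$ and $\varepsilon>0$,
$$\Pr\big\{\angle(\hat a,a_r^{(n)})^2\le\nu^2(\rho_r-\varepsilon)\big\}\to0 .$$

The theorem applies to each column of an estimated factor matrix, so no matching of columns can help. It bounds the median error measured in [12] as well as the mean.

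**Theorem 4.2 (Attainment).** Consider the critical regime with arbitrary frames, and let $\nu^2I\to\infty$. Assume that $p=0$, or that the $R$ vectors $(1,x_{1r},\dots,x_{pr})^T$ have Kruskal rank at least $(2R+2)/3$. Then, for every sufficiently small fixed $\delta>0$, the output of Algorithm 1 satisfies, after one permutation of its components,
$$\nu^{-2}\angle(\hat a_r^{(n)},a_r^{(n)})^2\to\rho_r\qquad\text{for all }n,r .$$
The algorithm knows $\sigma$ and $R$, but neither $\nu$ nor the geometry. It starts from a best rank-one approximation. If $\sigma^2I^{N/2}\to0$, it may start from leading singular vectors instead, and then runs in polynomial time.

The Kruskal rank is the largest number $t$ such that any $t$ of the vectors are independent. If $p=R-1$, it equals $R$ by (2.1), so the condition holds. The polynomial-time range is nonempty for $N\le5$. For $N=3$ it is $I^{-1/2}\ll\nu\ll I^{-1/8}$.

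Both proofs rest on the parts of degree at least 3, whose signal-to-noise ratio is of order $\nu^6/\sigma^2\asymp\nu^2I$. This tends to infinity, which suffices to separate the components inside a known subspace. It is also $o(I)$, which is too little to improve the subspace itself.

### 4.1. Spectrum of the matrix $M$

Let $\mu$ be the semicircle law on $[-2,2]$ and $\varphi(t)=\int(t-u)^{-1}d\mu(u)$. This function decreases from 1 to 0 on $(2,\infty)$. For $\theta>1$ and $\zeta=\theta+1/\theta$,
$$\varphi(\zeta)=\frac1\theta,\qquad \int(\zeta-u)^{-2}d\mu(u)=\frac1{\theta^2-1}. \tag{4.2}$$
Define the *visible part* of $z_j$ by
$$\tilde z_j=\theta_jq_j(\zeta_j\mathbf I-W)^{-1}z_j\quad(j\le p),\qquad \tilde z_j=0\quad(j>p).$$
Let $\tilde U^{(n)}$ have columns $\sqrt N\tilde z_j^{(n)}$, and put $v_j=\tilde z_j/\sqrt{q_j}$ for $j\le p$.

**Lemma 4.3 (Spectrum).** Let $M'=P+W+o(1)$ be symmetric.

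(a) We have $\|W\|\to2$, and the eigenvalue distribution of $M'$ tends to $\mu$. For $f$ continuous near $[-2,2]$, the normalized trace of each diagonal block of $f(W)$ tends to $\int f\,d\mu$.

(b) We have $\tilde U^{(n)T}\tilde U^{(n)}=Q+o(1)$ and $\tilde U^{(n)T}U^{(n)}=Q+o(1)$.

(c) For $j\le p$, $M'v_j=\zeta_jv_j+o(1)$. For every small fixed $\delta>0$, with probability tending to one, exactly $p$ eigenvalues of $M'$ exceed $2+\delta$. They tend to $\zeta_1,\dots,\zeta_p$. Their orthonormal eigenvectors form a matrix $[v_1,\dots,v_p]\,O+o(1)$, where $O$ is orthogonal and commutes with $\operatorname{diag}(\theta_1,\dots,\theta_p)$.

The corresponding statements hold when $P$ is replaced by a single $P_j$.

The proof is given in Appendix A.

### 4.2. Proof of Theorem 4.1

We need a bound with exponentially small failure probability, because such a bound survives the $o(I)$ additional information in the higher parts of $\mathcal Y$.

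**Lemma 4.4 (Quadratic posterior).** Fix a positive $\theta\ne1$. Let $M'$ be deterministic symmetric $D\times D$ matrices of bounded norm whose eigenvalue distribution tends to $\mu$.

- If $\theta<1$, assume that the largest eigenvalue tends to 2, and put $\Pi=0$.
- If $\theta>1$, assume that the two largest eigenvalues tend to $\theta+1/\theta$ and 2, and let $\Pi$ project onto the top eigenvector.

Let $s$ have density proportional to $\exp(\frac12D\theta\,s^TM's)$ on the unit sphere. For each $\varepsilon>0$ there is $\gamma>0$ such that, for large $D$ and all $\|h\|\le1$,
$$\Pr\{|h^T(\mathbf I-\Pi)s|>\varepsilon\}\le e^{-\gamma D}.$$

The proof is given in Appendix B.

**Lemma 4.5 (Only the visible part can be estimated).** Let the frames be random and $\beta_j\ne1$. If $h\in\mathbb R^D$ is a bounded function of $\mathcal Y$, the centres and independent randomness, then $h^T(z_j-\tilde z_j)=o(1)$.

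*Proof.* Assume $\|h\|\le1$. Condition on the centres, on all $z_l$ with $l\ne j$, and on the extra randomness. By orthogonal invariance, the estimates below are uniform in these data.

Draw $s$ uniformly from the unit sphere of $\mathbb R^D$. Generate $u_j^{(n)}$ by projecting $s^{(n)}$ off the other columns of $U^{(n)}$ and normalizing. This gives the correct conditional law, and $\mathbb E\|s-z_j\|^2\to0$.

Let $\mathbb P$ be the joint law of $(s,\mathcal Y)$. Let $\mathbb Q$ be the law obtained on replacing $\mathcal T$ by the tensor $\mathcal T'$ with
$$\mathcal T'_\emptyset=\mathcal T_\emptyset,\qquad M(\mathcal T')=\sum_{l\ne j}P_l+\frac{N\theta_j}{N-1}\operatorname{off}(ss^T),$$
and all other parts zero. Then
$$\mathrm{KL}(\mathbb P\|\mathbb Q)=\frac{\mathbb E\|\mathcal T-\mathcal T'\|_F^2}{2\sigma^2}=o(\nu^4/\sigma^2)=o(D).$$
The data-processing inequality gives $\mathbb P(F)\le(\mathrm{KL}+\log2)/\log(1/\mathbb Q(F))$ for any event $F$. Hence an event of exponentially small $\mathbb Q$-probability has vanishing $\mathbb P$-probability.

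Put $M'=M-\sum_{l\ne j}P_l$. Under $\mathbb Q$, the Gaussian likelihood shows that the density of $s$ given $\mathcal Y$ is proportional to
$$\exp\Big\{\frac{D\theta_j}{2}s^TM's+\frac{DN\theta_j^2}{4(N-1)}\Delta(s)\Big\},\qquad \Delta(s)=\sum_n\|s^{(n)}\|^4-\frac1N\ge0 .$$
Since $\Delta\ge0$, the normalizing constant is at least that of Lemma 4.4. On $\{\Delta\le\eta\}$, the posterior density is therefore at most $e^{C\eta D}$ times the density in that lemma, for a constant $C$.

Under $\mathbb P$, we have $\Delta(s)\to0$ and $M'=P_j+W+o(1)$. By Lemma 4.3 there are deterministic sets $\mathcal M_I$ of matrices, on which the hypotheses of Lemma 4.4 hold uniformly, with $\mathbb P(M'\in\mathcal M_I)\to1$. For small fixed $\eta$, the event
$$\{M'\in\mathcal M_I,\quad \Delta(s)\le\eta,\quad |h^T(\mathbf I-\Pi)s|>\varepsilon\}$$
has exponentially small $\mathbb Q$-probability. Thus $h^T(\mathbf I-\Pi)z_j=o(1)$ under $\mathbb P$. Finally, $\Pi z_j=\tilde z_j+o(1)$ by Lemma 4.3(b),(c). ∎

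*Proof of Theorem 4.1.* Suppose first that no $\beta_j$ equals 1, and drop the index $n$. On the event in the theorem, $\hat a$ is a multiple of $c+\nu\hat x$ with $\hat x\perp c$ and $\|\hat x\|\le C$, for a suitable constant $C$. Define $\hat x$ by this relation whenever $\hat a$ has this form, and put $\hat x=0$ otherwise.

Lemma 4.5 gives $\hat x^T(U-\tilde U)=o(1)$. Lemma 4.3(b) gives
$$\tilde U^T(U-\tilde U)=o(1),\qquad (U-\tilde U)^T(U-\tilde U)=\mathbf I-Q+o(1). \tag{4.3}$$
Consequently
$$\|\hat x-Ux_r\|^2=\|\hat x-\tilde Ux_r\|^2+\rho_r+o(1),$$
and (2.4) proves the claim.

Now let some $\beta_j$ equal 1. By adding noise, an estimator for the level $\sigma$ yields an estimator with the same error for the level $(1-\eta)\sigma$. Apply the case just proved and let $\eta\to0$, using the continuity of (4.1). ∎

### 4.3. The estimator and proof of Theorem 4.2

Let $\tau$ be the square root of $\max\{\sigma I^{1/2},(\sigma I^{3/2})^{-1}\}$. For the singular-vector start, include $\sigma^2I^{N/2}$ in the maximum. Then
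$$\tau\to0,\qquad \nu^2/\tau\to0,\qquad \tau\nu^2I\to\infty, \tag{4.4}$$
and for the singular-vector start also $\sigma^2I^{N/2}/\tau\to0$.

**Algorithm 1 (Shrinkage estimator for a swamp).** Input: $\mathcal Y,\sigma,R,\delta$.

1. With $(\tau_1,\tau_2,\tau_3)=(\tau,1-2\tau,\tau)$ and fresh standard Gaussian tensors $\mathcal Z^i$, form
$$\mathcal Y^i=\mathcal Y+\sigma\Big(\tau_i^{-1/2}\mathcal Z^i-\sum_l\tau_l^{1/2}\mathcal Z^l\Big),\qquad i=1,2,3 .$$
2. Let $c_0^{(n)}$ be the unit factors of a best rank-one approximation of $\mathcal Y^1$, or the leading left singular vectors of its unfoldings. Let $\hat c^{(n)}$ be the normalized contraction of $\mathcal Y^1$ with all $c_0^{(m)}$, $m\ne n$. Put $\hat w=\langle\mathcal Y^1,\hat c^{(1)}\circ\cdots\circ\hat c^{(N)}\rangle$, choosing the sign of $\hat c^{(1)}$ so that $\hat w>0$.
3. Form $M(\mathcal Y^2)$ with the centres $\hat c^{(n)}$. Write its eigenvalues above $2+\delta$ as $\hat\theta_j+1/\hat\theta_j$ with $\hat\theta_j>1$. If there are none, return $\hat a_r^{(n)}=\hat c^{(n)}$. Otherwise let $V^{(n)}$ be $\sqrt N$ times the $n$-th block of their eigenvector matrix, and put
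$$\hat Q=\mathbf I-\hat\Theta^{-2},\qquad L=\Big(\frac{\sigma_0\hat\Theta}{(N-1)\hat w}\Big)^{1/2},\qquad \hat\Theta=\operatorname{diag}(\hat\theta_j).$$
4. Multiply $\mathcal Y^3/\hat w$ by $(V^{(n)}\hat Q^{-1/2}L^{-1})^T$ in modes $n\le3$ and by $\hat c^{(n)T}$ in the other modes. Extend the result by an index 0 to a tensor $\mathcal C$, setting $\mathcal C_{000}=1$, $\mathcal C_{00i}=0$ and $\mathcal C_{0ij}=\delta_{ij}$, and likewise for permuted indices.
5. Fit $\sum_{r=1}^R\hat\pi_r(1;\hat\xi_r)^{\circ3}$ to $\mathcal C$ by least squares, over a grid of mesh $1/\log I$ in the box $\hat\pi_r\in[0,1]$, $\|\hat\xi_r\|_\infty\le1/\delta$.
6. Return $\hat a_r^{(n)}=\hat c^{(n)}+V^{(n)}\hat Q^{1/2}L\,\hat\xi_r$.

*Proof of Theorem 4.2.* A covariance computation shows that the $\mathcal Y^i$ are independent observations of $\mathcal T$ with noise variances $\sigma^2/\tau_i$.

*The centres.* We have $\mathcal Y^1=w\,c^{(1)}\circ\cdots\circ c^{(N)}+\mathcal E$. By (4.4), the spectral norm of $\mathcal E$ is $O(\nu^2+\sigma\sqrt{I/\tau})=o(\nu)$. A best rank-one approximation maximizes the correlation with $\mathcal Y^1$, so $|c_0^{(n)T}c^{(n)}|\to1$. The same holds for the singular vectors, because the usual bound for Wishart matrices gives
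$$Y^1_{(n)}Y^{1\,T}_{(n)}-\frac{\sigma^2I^{N-1}}\tau\,\mathbf I=w^2c^{(n)}c^{(n)T}+O\Big(\nu^2+\sigma\sqrt{I/\tau}+\frac{\sigma^2I^{N/2}}\tau\Big).$$
The contraction in Step 2 therefore gives $\hat c^{(n)}=\pm c^{(n)}+o(\nu)$ and $\hat w=w+o(1)$. The signs have product one. They can be absorbed into the frames without changing $\mathcal T$.

*The subspaces.* Condition on $\mathcal Y^1$. Replace $U^{(n)}$ by a matrix within $o(1)$ of it whose columns are orthonormal and orthogonal to $\hat c^{(n)}$. Then
$$a_r^{(n)}=(1+o(1))\,\hat c^{(n)}+\nu\,(U^{(n)}x_r+o(1)), \tag{4.5}$$
with the second term orthogonal to $\hat c^{(n)}$. Hence the matrix in Step 3 has the form $P+W+o(1)$, and Lemma 4.3 applies. If $p=0$, the claim follows from (2.4) and (4.5).

Let $p\ge1$, and let a prime denote restriction to the indices $j\le p$. With $\Lambda=\operatorname{diag}(\sqrt{\kappa_j/w})_{j\le p}$, we have
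$$\hat Q=Q'+o(1),\qquad L=\nu(\Lambda+o(1)),\qquad V^{(n)}=\tilde U'^{(n)}Q'^{-1/2}O+o(1),$$
where $O$ commutes with $Q'$ and $\Lambda$. By Lemma 4.3(b),
$$L^{-1}\hat Q^{-1/2}V^{(n)T}a_r^{(n)}=\xi_r+o(1),\qquad \xi_r=O^T\Lambda^{-1}x_r' .$$

*The components.* The matrices in Step 4 are independent of $\mathcal Y^3$. The noise in $\mathcal C$ thus has variance $O(\sigma^2/(\tau\nu^6))$, which is $o(1)$ by (4.4). Under the weights $\pi_r=w_r/w$, the points $\xi_r$ have mean zero and identity covariance. Therefore
$$\mathcal C=\sum_r\pi_r(1;\xi_r)^{\circ3}+o(1).$$

Kruskal's theorem [9] concerns a sum of $R$ rank-one tensors of order three whose factor matrices have Kruskal ranks adding to at least $2R+2$. It states that every decomposition of this tensor with at most $R$ terms consists of the same terms. It applies to the sum above for every $O$. For small $\delta$ the true parameters lie in the box of Step 5. The box and the orthogonal group are compact, so a vanishing misfit forces $\hat\xi_r=\xi_r+o(1)$ after a permutation.

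Step 6 now gives $\hat a_r^{(n)}=\hat c^{(n)}+\nu(\tilde U^{(n)}x_r+o(1))$. The claim follows from (2.4), (4.3) and (4.5). The grid has polylogarithmic size, so the singular-vector version runs in polynomial time. ∎

### 4.4. Comparison with the CRIB

**Proposition 4.6 (Eigenvalues and CRIB).** In the critical regime, $\lambda_{j+1}/(\sigma^2I)\to\beta_j$. If also $\nu^2I\to\infty$, then the CRIB on the squared angular error of $a_r^{(n)}$ equals
$$\nu^2\Big(\sum_j x_{jr}^2/\beta_j+o(1)\Big).$$

The proof is given in Appendix D. Thus, for $\nu^2I\to\infty$, the CRIB is the exact optimal error all the way down to $\lambda_R=\sigma^2I$. A direction with $\beta_j\le1$ contributes $x_{jr}^2$ to (4.1), which is the cost of ignoring it.

The condition $\nu^2I\to\infty$ cannot simply be removed from Theorem 4.2.

**Proposition 4.7 (Very narrow swamps).** Consider the critical regime with random frames, $R\ge3$ and $\nu^2I\to0$. There is $\gamma>0$, depending only on the limit geometry, such that any estimator finds all $R$ components of a given mode to within the angle $\gamma\nu$ with probability at most $\frac12+o(1)$.

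*Proof.* Replacing every $U^{(n)}$ by $-U^{(n)}$ preserves the law of the frames. It changes only the parts of odd degree, and so changes $\mathcal T$ by $O(\nu^3)=o(\sigma)$. The two laws of $\mathcal Y$ are therefore at total variation distance $o(1)$.

By (2.1) the points $x_r$ are affinely independent. Three or more such points cannot form a centrally symmetric set, so $\{x_r\}\ne\{-x_r\}$. By (2.4), for small $\gamma$ no output is correct for both tensors. ∎

For large $\beta_k$ we have $\rho_r<\gamma^2$ for all $r$, so (4.1) is then not attainable.

## 5. Least-squares CP decomposition

Alternating least squares and the damped Gauss-Newton algorithms of [12] seek to minimize $\|\mathcal Y-\mathcal X\|_F^2$ over tensors of rank at most $R$. For a constant $K$, let $\mathcal S_K$ be the set of tensors
$$\sum_{r=1}^R\hat w_r\,(c^{(1)}+\nu\hat x_r^{(1)})\circ\cdots\circ(c^{(N)}+\nu\hat x_r^{(N)}),\qquad \hat w_r\ge0,\quad \hat x_r^{(n)}\perp c^{(n)},\quad\|\hat x_r^{(n)}\|\le K .$$
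Every fit whose terms have the correct sign and whose angular errors are $O(\nu)$ lies in some $\mathcal S_K$.

**Theorem 5.1 (Least squares leaves the swamp).** Consider the critical regime with arbitrary frames and $1<\beta_k<2$. There is $\gamma>0$ such that, for every $K$, with probability tending to one,
$$\inf_{\mathcal X\in\mathcal S_K}\|\mathcal Y-\mathcal X\|_F^2\;\ge\;\inf_{\operatorname{rank}\mathcal X\le R}\|\mathcal Y-\mathcal X\|_F^2+\gamma\,\sigma^2I .$$

Thus any fit within $o(\sigma^2I)$ of the optimal cost has a term of the wrong sign, or a component whose error is much larger than the whole swamp. At the same noise level Algorithm 1 attains the CRIB, provided $\nu^2I\to\infty$.

To prove the theorem, we need an Eckart-Young type bound for a matrix whose diagonal blocks are not observed. Put $\Omega=\sum_j\zeta_j^2$.

**Lemma 5.2 (Best fit in degree two).** Let $\beta_k>1$. Uniformly over $X\in\mathbb R^{D\times k}$ of bounded Frobenius norm,
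$$\operatorname{tr}(X^TMX)\le\sqrt{\frac{N\,\Omega}{N-1}}\;\|\operatorname{off}(XX^T)\|_F+o(1).$$

The proof is given in Appendix C.

*Proof of Theorem 5.1.* Minimizing the cost is the same as maximizing
$$\operatorname{gain}(\mathcal X)=-\sum_{|S|\le1}\|\mathcal Y_S-\mathcal X_S\|_F^2+\sum_{|S|\ge2}\big(2\langle\mathcal Y_S,\mathcal X_S\rangle-\|\mathcal X_S\|_F^2\big).$$
The parts of degree 2 contribute $\frac12\sigma_0^2\big(2\langle M,M(\mathcal X)\rangle-\|M(\mathcal X)\|_F^2\big)$.

*Step 1: fits inside the swamp.* Let $\mathcal X\in\mathcal S_K$ have nonnegative gain, and put $\hat w=\sum_r\hat w_r$. By (2.3), the second sum in the gain is at most $O(\hat w\nu^4)$. The first sum then forces $\hat w=w+o(1)$ and, for the stacked vectors, $\sum_r\hat w_r\hat x_r=O(\nu)$.

After subtraction of their weighted mean, the $\hat x_r$ span at most $k$ dimensions. Thus $M(\mathcal X)=\operatorname{off}(XX^T)+o(1)$ for a bounded $X\in\mathbb R^{D\times k}$, with a remainder of bounded rank. By (2.3), the degrees above 2 contribute at most $O(\nu^5)$. Lemma 5.2 and the inequality $2ab-b^2\le a^2$ give
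$$\sup_{\mathcal S_K}\operatorname{gain}\le\tfrac12\sigma^2D\,(\Omega+o(1)). \tag{5.1}$$

*Step 2: a direction correlated with the cubic noise.* Write $\theta=\theta_k$ and $\zeta=\zeta_k$. Let $v=v_k+o(1)$ be obtained by rescaling each block of $v_k$ to norm $N^{-1/2}$. Define
$$\psi(s)=\binom N3^{-1/2}N^{3/2}\sum_{n<m<l}\langle\mathcal Z_{\{n,m,l\}},\,s^{(n)}\circ s^{(m)}\circ s^{(l)}\rangle .$$
This cubic form is independent of $W$.

Let $\Pi_v$ project each block orthogonally to the corresponding block of $v$, and put
$$e=\Pi_v\nabla\psi(v)/\sqrt3,\qquad g=\Pi_v(\zeta\mathbf I-W)^{-1}e/\sqrt D .$$
Given $W$, the vector $e$ is standard Gaussian on the range of $\Pi_v$. Indeed, different blocks of $\Pi_v\nabla\psi(v)$ involve independent coordinates of $\mathcal Z$, and the variance per coordinate is $N\binom{N-1}2/\binom N3=3$.

The projection $\Pi_v$ has corank $N$. Concentration of Gaussian quadratic forms, Lemma 4.3(a) and (4.2) therefore give
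$$N\|g^{(n)}\|^2\to\frac1{\theta^2-1},\qquad \frac{e^Tg}{\sqrt D}\to\frac1\theta,\qquad g^T(\zeta\mathbf I-W)g\to\frac1\theta .$$
Moreover, $g$ is asymptotically orthogonal to every bounded vector determined by $W$. In particular $Pg=o(1)$, and the blocks of $g$ are asymptotically orthogonal to those of all $v_j$.

For a small fixed $\varepsilon>0$, let $s=(v+\varepsilon g)/\sqrt{1+\varepsilon^2/(\theta^2-1)}$. Then $N\|s^{(n)}\|^2\to1$. Since $Mv=\zeta v+o(1)$,
$$s^TMs=\zeta-\varepsilon^2/\theta+O(\varepsilon^4)+o(1). \tag{5.2}$$
In the expansion of $\psi(v+\varepsilon g)$, the terms of order 0, 2 and 3 in $g$ involve only coordinates of $\mathcal Z$ that are independent of $e$ given $W$. These terms are $O(1)$. Hence
$$\psi(s)=\sqrt{3D}\,\big(\varepsilon/\theta+O(\varepsilon^3)+o(1)\big). \tag{5.3}$$
The constants in the $O(\varepsilon^3)$ and $O(\varepsilon^4)$ terms, here and below, are deterministic.

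*Step 3: a better fit of rank $R$.* Define $\omega,\ell>0$ by
$$\omega\ell^2=\frac{\sigma_0\zeta}{N-1},\qquad \omega\ell^3\binom N3^{1/2}=\frac{\sigma\sqrt{3D}\,\varepsilon}{\theta}.$$
Then $\ell$ is a constant multiple of $\varepsilon$, and $\omega=O(\nu^2)$ for fixed $\varepsilon$. The first term of the fit lies outside the swamp:
$$\mathcal X'=\omega\,(c^{(1)}+\ell\sqrt Ns^{(1)})\circ\cdots\circ(c^{(N)}+\ell\sqrt Ns^{(N)}).$$

The other $k$ terms stay inside. Put $w''=\mathcal Y_\emptyset-\omega$ and $b^{(n)}=(\mathcal Y_{\{n\}}-\mathcal X'_{\{n\}})/w''$, which is $O(\nu^2)$. Choose $t_1,\dots,t_k\in\mathbb R^D$ with
$$\sum_rt_r=0,\qquad \frac{w''}k\sum_rt_rt_r^T=\frac{\sigma_0N}{N-1}\sum_{j<k}\zeta_jv_jv_j^T .$$
This is possible because the right side is positive semidefinite of rank at most $k-1$. Necessarily $t_r=O(\nu)$. Let
$$\mathcal X''=\frac{w''}k\sum_{r=1}^k(c^{(1)}+b^{(1)}+t_r^{(1)})\circ\cdots\circ(c^{(N)}+b^{(N)}+t_r^{(N)}).$$

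The tensor $\mathcal X=\mathcal X'+\mathcal X''$ has rank at most $R$. In degrees above 2, the parts of $\mathcal T$ and $\mathcal X''$ are sums of boundedly many rank-one tensors of norm $O(\nu^3)$. By (2.3), they affect the gain by $O(\nu^5)$. In units of $\frac12\sigma^2D$, and up to $o(1)$, the gain of $\mathcal X$ is as follows.

- **Degrees 0 and 1** contribute zero, since they are fitted exactly.
- **Degree 2.** We have $M(\mathcal X)=\frac N{N-1}\operatorname{off}\big(\sum_{j<k}\zeta_jv_jv_j^T+\zeta ss^T\big)+o(1)$, with a remainder of bounded rank. Its squared Frobenius norm tends to $\frac N{N-1}\Omega$. By (5.2), the contribution is $\Omega-2\zeta\varepsilon^2/\theta+O(\varepsilon^4)$.
- **Degree 3** contributes $6\varepsilon^2/\theta^2+O(\varepsilon^4)$, by (5.3) and the choice of $\omega\ell^3$.
- **Higher degrees** contribute $O(\varepsilon^4)$. These parts of $\mathcal X'$ have norm $O(\nu^2\varepsilon^2)$ and are independent of the corresponding noise.

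Since $\zeta\theta=\beta_k+1$, the total is
$$\operatorname{gain}(\mathcal X)=\tfrac12\sigma^2D\Big(\Omega+\frac{2(2-\beta_k)}{\beta_k}\,\varepsilon^2+O(\varepsilon^4)+o(1)\Big).$$
For $\beta_k<2$ and small $\varepsilon$, this exceeds (5.1) by a fixed multiple of $\sigma^2I$ that does not depend on $K$. ∎

## 6. Application to the collinear benchmark

The benchmark of [12] uses, in each mode, orthonormal vectors $e_1,\dots,e_R$ and the components $a_1=e_1$ and $a_r=e_1+\nu e_r$ for $r\ge2$.

**Corollary 6.1.** For this benchmark in the critical regime,
$$\rho_1=\frac{R-1}{R^2}\,m_R,\qquad \rho_r=\frac{R-2}{R-1}\,m_2+\frac{m_R}{R^2(R-1)}\quad(r\ge2),$$
where $m_i=\lim\min\{1,\sigma^2I/\lambda_i\}$. For $R\ge3$ we have $\lambda_2/\lambda_R\to R^2$. The Kruskal condition of Theorem 4.2 holds at every noise level if $R\ge5$.

*Proof.* Let $f=k^{-1/2}\sum_{r\ge2}e_r$. Take $c\propto e_1+\nu tf$ and $u_k\propto f-\nu te_1$. Let $u_1,\dots,u_{k-1}$ be an orthonormal basis of the complement of $f$ in $\operatorname{span}(e_2,\dots,e_R)$, chosen in the same way in all modes. Divide $a_r$ by $c^Ta_r$ and put $w_r=(c^Ta_r)^N$.

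By the symmetry among $r\ge2$, conditions (2.1) reduce to
$$t=k\,(1+\nu^2t/\sqrt k)^{N-1}(1/\sqrt k-t).$$
The implicit function theorem gives a solution with $t\to\sqrt k/R$. In the limit, $w_r=1$, $\kappa_j=1$ for $j<k$, and $\kappa_k=1/R$. Also $x_1=(0,\dots,0,-\sqrt k/R)^T$. For $r\ge2$ we have $x_{kr}=1/(R\sqrt k)$, and the other coordinates form a centred regular simplex of squared radius $1-1/k$. Substitution into (4.1) gives the formulas.

Here $p\in\{0,R-2,R-1\}$. For $p=R-2$, the only linear dependence among the vectors $(1,x_{1r},\dots,x_{pr})^T$ involves all $R$ of them. The Kruskal rank is then $R-1$, which suffices for $R\ge5$. ∎

The corollary accounts for the special behaviour of the first component. Its offset from the centre lies entirely in the thinnest direction, which disappears at a noise variance $R^2$ times smaller than the other directions do.

The experiment in [12, Section 6.1] has $N=3$, $I=100$, $\nu=0.5$ and an SNR of 30 dB. The following ratios are computed from the exact eigenvalues at these parameters.

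| $R$ | 10 | 20 | 30 | 40 | 60 |
|---|---|---|---|---|---|
| $\lambda_R/(\sigma^2I^{N-1})$ | 1.2 | 0.081 | 0.016 | 0.0053 | 0.0011 |
| $\lambda_R/(\sigma^2I)$ | 120 | 8.1 | 1.6 | 0.53 | 0.11 |
| First component recovered by fLM, as reported in [12] | yes | yes | yes | no | no |

The reported breakdown between $R=30$ and $R=40$ is where $\lambda_R/(\sigma^2I)$ crosses 1. This agreement is an illustration only, since our theorems require $\nu\to0$ with $R$ fixed. In particular, Theorem 5.1 makes no prediction for the runs at $R=30$.

## 7. Conclusions

For narrow, high-dimensional swamps with a common geometry in all modes, no estimator improves on the capped CRIB (4.1). Under the conditions of Theorem 4.2 this bound is attained, and a principal direction can be estimated precisely when its eigenvalue exceeds $\sigma^2I$. Reaching this limit requires a change of estimator, because globally optimal least-squares fits fail throughout the 3 dB above it.

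We have not determined whether least squares stays in the swamp for all $\beta_k>2$. Fixed $\nu$, growing rank and mode-dependent geometries are also not covered.

## Appendix A. Proof of Lemma 4.3

We use two results of Bandeira, Boedihardjo and van Handel [1]. Let $H$ be a centred symmetric $m\times m$ matrix with jointly Gaussian entries and $\mathbb EH^2=\mathbf I$. Suppose that the covariance matrix of its entries has norm $O(1/m)$. Then $m^{-1}\mathbb E\operatorname{tr}f(H)\to\int f\,d\mu$ for every polynomial $f$ [1, Theorem 1.3]. Also, for deterministic $Z\succ0$,
$$H\preceq Z^{-1}+\mathbb E[HZH]+o(1)\,\mathbf I. \tag{A.1}$$
This is [1, Theorem 2.1] applied to $H-Z^{-1}-\mathbb E[HZH]$, whose free model is negative semidefinite by Lehner's formula [1, Lemma 2.4]. Taking $H=\pm W$ and $Z=\mathbf I$ gives $\|W\|\le2+o(1)$.

The law of $W$ is invariant under block-diagonal orthogonal conjugation and under permutations of the blocks. Let $E_n$ project onto block $n$, and let $f,g$ be polynomials. By invariance, $\mathbb Ef(W)$ is a scalar matrix, and $\mathbb E[f(W)E_ng(W)]$ is block diagonal with scalar blocks. By the Gaussian Poincaré inequality, bilinear forms of these random matrices in deterministic unit vectors have variance $O(1/d)$. Hence, for deterministic unit vectors $a$ and $b$,
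$$a^Tf(W)b=a^Tb\int f\,d\mu+o(1),\qquad N\,z_j^Tf(W)E_ng(W)z_l=\delta_{jl}\int fg\,d\mu+o(1). \tag{A.2}$$
Both relations hold in $L^2$, uniformly in the vectors. Averaging the first over a basis of a block gives the limit of the block traces. Uniform approximation extends these limits, in probability, to functions continuous near $[-2,2]$. Since $P$ has bounded rank, (a) follows.

For $j\le p$, put $f_j(u)=\theta_jq_j/(\zeta_j-u)$. By (4.2), $\int f_j\,d\mu=\int f_j^2\,d\mu=q_j$. Now (A.2) proves (b).

The matrix $P$ satisfies $Pz_j=\theta_jz_j$, and its other nonzero eigenvalues are the numbers $-\theta_j/(N-1)$. By (A.2), $P\tilde z_j=\theta_jq_jz_j+o(1)$. By definition, $(\zeta_j\mathbf I-W)\tilde z_j=\theta_jq_jz_j$. Therefore $M'v_j=\zeta_jv_j+o(1)$.

For fixed $t>2$, the number of eigenvalues of $P+W$ above $t$ equals the number of eigenvalues above 1 of
$$(t\mathbf I-W)^{-1/2}P\,(t\mathbf I-W)^{-1/2}.$$
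By (A.2), the nonzero eigenvalues of this matrix tend to $\varphi(t)$ times those of $P$. For $t$ close to 2, the count is therefore $p$. By Weyl's inequality the same holds for $M'$.

The vectors $v_1,\dots,v_p$ are asymptotically orthonormal approximate eigenvectors. So the $p$ large eigenvalues tend to the $\zeta_j$, and the invariant subspace of each cluster is asymptotically spanned by the corresponding $v_j$. This proves (c). The argument is unchanged for a single $P_j$. ∎

## Appendix B. Proof of Lemma 4.4

Let $t$ be the unique number above $\lambda_{\max}(M')$ for which $B=\theta(t\mathbf I-M')$ has $\operatorname{tr}B^{-1}=D$. Then $t\le\lambda_{\max}(M')+1/\theta$, so $\|B\|\le C$ for a constant $C$.

We claim that $\liminf t>2$. For $\theta>1$ this is clear. For $\theta<1$, fix $t'\in(2,\theta+1/\theta)$. Then $D^{-1}\operatorname{tr}(t'\mathbf I-M')^{-1}\to\varphi(t')>\theta$, so $t>t'$ for large $D$.

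Let $g=(DB)^{-1/2}e$ with $e$ standard Gaussian. The variances $\pi_1\ge\pi_2\ge\cdots$ of $g$ in an eigenbasis of $B$ add to one. By the claim, they are $O(1/D)$ on the range of $\mathbf I-\Pi$.

Put $s=g/\|g\|$ and $u=s^TBs=\|e\|^2/(D\|g\|^2)$. Integration over the radius shows that $s$ has density proportional to $u^{-D/2}$. The density in the lemma is proportional to $\exp(-Du/2)$. The probability that it assigns to a set $F$ is therefore
$$\frac{\mathbb E[1_F(s)\,\chi]}{\mathbb E\chi},\qquad \chi=\big(u\exp(1-u)\big)^{D/2}\le1 .$$

For the denominator, note that $\|g\|^2=1+\pi_1(e_1^2-1)+o(1)$ with $\pi_1\le1$. For each $\eta>0$, the probability that $|u-1|<\eta$ is thus bounded away from zero. Hence $\mathbb E\chi\ge\exp(-o(D))$.

For the numerator, $\|g\|^2\ge\|e\|^2/(CD)\ge1/(2C)$ outside an event of exponentially small probability. The variable $h^T(\mathbf I-\Pi)g$ is centred Gaussian with variance $O(1/D)$. So the event $|h^T(\mathbf I-\Pi)g|>\varepsilon\|g\|$ has exponentially small probability, uniformly in $h$. ∎

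## Appendix C. Proof of Lemma 5.2

For a family $(C_n)$, write $\bar C_n=\frac1{N-1}\sum_{m\ne n}C_m$. Let $X_n\in\mathbb R^{d\times k}$ be the blocks of $X$. Fix $\eta>0$ and put
$$C_n=X_n^TX_n+\eta\mathbf I,\qquad B_n=U^{(n)T}X_n .$$

*The noise.* Fix positive definite $k\times k$ matrices $G_1,\dots,G_N$, and let $\Pi_n=U^{(n)}U^{(n)T}$. Apply (A.1) to $H=W\otimes\mathbf I_k$ with
$$Z=\operatorname{blkdiag}\big((\mathbf I-\Pi_n)\otimes G_n+\sqrt d\,\Pi_n\otimes\mathbf I_k\big)_{n=1}^N .$$
Here $\mathbb E[HZH]=\operatorname{blkdiag}(\mathbf I\otimes\bar G_n)+o(1)$. Since $\sum_n\operatorname{tr}(C_n\bar G_n)=\sum_n\operatorname{tr}(\bar C_nG_n)$, we obtain, uniformly in bounded $X$,
$$\operatorname{tr}(X^TWX)\le\sum_n\Big[\operatorname{tr}\big((C_n-B_n^TB_n)G_n^{-1}\big)+\operatorname{tr}(\bar C_nG_n)\Big]+o(1). \tag{C.1}$$
By a finite net, (C.1) also holds uniformly for $G_n$ in any fixed compact set of positive definite matrices. We may therefore choose $G_n$ depending on $X$.

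*An inequality between the modes.* Let $J_n$ be the positive definite solution of $J_nC_nJ_n=\bar C_n$, namely
$$J_n=C_n^{-1/2}\big(C_n^{1/2}\bar C_nC_n^{1/2}\big)^{1/2}C_n^{-1/2}.$$
We claim that, for all $b_1,\dots,b_N\in\mathbb R^k$,
$$\sum_nb_n^T\bar b_n\le\sum_nb_n^TJ_nb_n. \tag{C.2}$$
Let $\alpha$ be the largest ratio of the two sides. A maximizer $b\neq0$ satisfies $\bar b_n=\alpha J_nb_n$ for all $n$. Let $t>0$ be the least number with $b_nb_n^T\preceq tC_n$ for all $n$. By convexity,
$$\alpha^2J_nb_nb_n^TJ_n=\bar b_n\bar b_n^T\preceq\frac1{N-1}\sum_{m\ne n}b_mb_m^T\preceq t\,\bar C_n=t\,J_nC_nJ_n .$$
Thus $\alpha^2b_nb_n^T\preceq tC_n$ for all $n$. Minimality of $t$ gives $\alpha\le1$, which proves (C.2).

*The signal.* Take a polar decomposition $B_nJ_n^{1/2}=S_nO_n$, with $S_n$ symmetric and $O_n$ orthogonal. Choose
$$G_n^{-1}=J_n^{1/2}O_n^T\Theta\,O_nJ_n^{1/2}.$$
For fixed $\eta$, these matrices range over a compact set of positive definite matrices. They satisfy
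$$\operatorname{tr}(B_nG_n^{-1}B_n^T)=\operatorname{tr}(\Theta S_n^2)=\operatorname{tr}(\Theta B_nJ_nB_n^T).$$
Apply (C.2) to the $j$-th rows of the $B_n$, multiply by $\theta_j$, and add over $j$. This gives
$$\operatorname{tr}(X^TPX)=\sum_n\operatorname{tr}(\Theta\bar B_nB_n^T)\le\sum_n\operatorname{tr}(B_n^TB_nG_n^{-1}). \tag{C.3}$$

*Conclusion.* Put $F_n=J_n^{1/2}C_nJ_n^{1/2}=J_n^{-1/2}\bar C_nJ_n^{-1/2}$, so that $\|F_n\|_F^2=\operatorname{tr}(C_n\bar C_n)$. Adding (C.1) and (C.3), and using the Cauchy-Schwarz inequality,
$$\operatorname{tr}(X^TMX)\le\sum_n\operatorname{tr}\big(O_nF_nO_n^T(\Theta+\Theta^{-1})\big)+o(1)\le\Big(N\Omega\sum_n\operatorname{tr}(C_n\bar C_n)\Big)^{1/2}+o(1).$$
Finally, $(N-1)\sum_n\operatorname{tr}(C_n\bar C_n)=\|\operatorname{off}(XX^T)\|_F^2+O(\eta)$, and $\eta$ is arbitrary. ∎

## Appendix D. Proof of Proposition 4.6

Write $T_{(n)}$ in the basis $c^{(n)},u_1^{(n)},\dots,u_k^{(n)}$, and split each row by its degree in the other modes. Row 0 has degree-0 part $w$, no degree-1 part, and higher parts $O(\nu^2)$. Row $j\ge1$ has no degree-0 part, degree-1 parts $\nu^2\kappa_ju_j^{(m)}$ for $m\ne n$, and higher parts $O(\nu^3)$. The Gram matrix of the rows is therefore
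$$\Sigma=\operatorname{diag}\big(w^2+o(1),\,(N-1)\nu^4\kappa_1^2,\dots,(N-1)\nu^4\kappa_k^2\big)+O(\nu^5).$$
This proves the statement on the eigenvalues.

Let $F$ have columns $(1;\nu x_r)$, so that the factor matrix is $A^{(n)}=[c^{(n)},U^{(n)}]F$. Write $T_{(n)}=A^{(n)}B^T$ and $\Gamma=B^TB$. Then $\Gamma^{-1}=F^T\Sigma^{-1}F$.

By the low-rank adjustment formula [12, Theorem 4.2], perturbations of $A^{(n)}$ orthogonal to its range are uncoupled from all other parameters. Their Fisher information is $\sigma^{-2}\Gamma\otimes\mathbf I$. Since $\|a_r^{(n)}\|\to1$, they contribute
$$(1+o(1))\,\sigma^2(I-R)(\Gamma^{-1})_{rr}=\nu^2\Big(\sum_jx_{jr}^2/\beta_j+o(1)\Big)$$
to the CRIB.

It remains to treat the $R-1$ directions in the range of $A^{(n)}$ that are orthogonal to $a_r^{(n)}$. In two modes $m\ne n$, contract $\mathcal Y/w_r$ with the $r$-th row of the pseudo-inverse of $A^{(m)}$. In the remaining modes other than $n$, contract it with $a_r^{(m)}/\|a_r^{(m)}\|^2$. Project the result onto those $R-1$ directions.

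A first-order perturbation of any other term changes one factor at a time, so it is annihilated by at least one of the two pseudo-inverse rows. The statistic is thus locally unbiased for these $R-1$ coordinates. The two rows have norm $O(1/\nu)$, so its variance is $O(\sigma^2/\nu^4)=O(1/I)$. The Cramér-Rao bound for these coordinates is no larger, and $1/I=o(\nu^2)$. ∎
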